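# THE CRITICAL DEGREE FOR CLASSIFICATION WITH POLYNOMIAL KERNELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the degree $d$ of the kernel $(1+xu)^d$ on $[0,1]$ may grow with the sample size $m$. There are two thresholds. For a regular input density $p$, the sample dependent hypothesis space supports a rule with vanishing excess generalization error exactly up to $d\sim 2p(0)\,m\log m$. Beyond this degree the space approximates only on an explicit subinterval. The regularization schemes fail earlier. With any classifying loss, and with either the $l^1$-regularizer or the kernel norm, their classifiers are consistent for all distributions without an atom at $0$ if and only if $d\to\infty$, $d=o(m)$ and $\lambda\le e^{o(d)}$. The main tool is a sharp inequality for sums of kernel sections, derived from a trace identity.

*Key words and phrases*: Polynomial kernels, Coefficient regularization, Sample dependent hypothesis spaces, Müntz theorem, Consistency.

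## 1. Introduction

Let $X=[0,1]$ and $Y=\{-1,1\}$, and let $\rho$ be a probability measure on $X\times Y$ with marginal $\rho_X$. A function $f:X\to\mathbb R$ classifies through $sgn(f)$, where $sgn(0)=1$. Its misclassification error is $\mathcal R(sgn(f))=Prob\{sgn(f(x))\ne y\}$. We write $f_c$ for the Bayes rule, and use the losses considered by Tong, Chen and Yang [9].

**Definition 1.1.** A classifying loss is a convex function $V:\mathbb R\to[0,\infty)$ whose smallest zero is $1$ and which has a negative derivative at $0$.

For an independent sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ from $\rho$, put
$$\mathcal E(f)=\int V(yf(x))\,d\rho,\qquad \mathcal E_{\mathbf z}(f)=\frac1m\sum_{i=1}^mV(y_if(x_i)).$$
The generalization error $\mathcal E$ has a minimizer $f_\rho^V$ with values in $[-1,1]$.

Let $K_u(x)=(1+ux)^d$. The reproducing kernel Hilbert space $\mathcal H_K$ consists of the polynomials of degree at most $d$, with $\|\sum h_kx^k\|_K^2=\sum h_k^2/\binom dk$. Set
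$$\mathcal H_{K,\mathbf z}=span\{K_{x_1},\dots,K_{x_m}\},\qquad \Omega_{\mathbf z}(f)=\min\Big\{\sum|a_i|:f=\sum a_iK_{x_i}\Big\}.$$
For $\lambda>0$, we denote by $f_{\mathbf z,\lambda}$ any solution of either of the problems
$$\min_{f\in\mathcal H_K}\{\mathcal E_{\mathbf z}(f)+\lambda\|f\|_K^2\},\tag{1.1}$$
$$\min_{f\in\mathcal H_{K,\mathbf z}}\{\mathcal E_{\mathbf z}(f)+\lambda\Omega_{\mathbf z}(f)\}.\tag{1.2}$$
In both cases $f_{\mathbf z,\lambda}\in\mathcal H_{K,\mathbf z}$.

Scheme (1.1) was analyzed in [14] and scheme (1.2) in [9]. The latter paper shows that the sample dependence of $\mathcal H_{K,\mathbf z}$ costs nothing under a condition which requires $d=O(\sqrt{m/\log m})$, and it takes $\lambda=e^{-4d}$. Later work [6, 12] uses the fact that $\dim\mathcal H_K$ generic centers span $\mathcal H_K$, and shows that the regularizer can be dropped if the degree is tuned. In all these results the hypothesis space is the whole of $\mathcal H_K$. We ask at which degree the hypothesis space actually fails, and whether regularization can exploit it up to that degree.

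A dimension count suggests failure at $d\approx m$. The true threshold is larger. If $\rho_X$ has a regular density $p$ and $2p(0)m\log m/d\to\kappa$, we prove that
$$\inf_{f\in\mathcal H_{K,\mathbf z}}\|f-g\|^2_{L^2_{\rho_X}}\longrightarrow\int_0^{(1-\kappa)_+}g^2\,d\rho_X\qquad\text{for every }g\in L^2_{\rho_X}.$$
The critical degree for rules with output in $\mathcal H_{K,\mathbf z}$ is accordingly $2p(0)m\log m$ (Theorems 4.1 and 4.2). For (1.1) and (1.2) we find the exact region of consistency, which ends at $d=o(m)$ (Theorem 4.3). Inside it, $\lambda$ may even tend to infinity. Between the two thresholds, every value of $\lambda$ can fail although the hypothesis space is adequate (Corollary 4.1).

The closest approximation results concern monomials. Incomplete polynomials approximate only on a subinterval [8], and Agler and McCarthy [1] describe all $L^2$ limits of monomial spaces. For exponentials on a half-line with exponents tending to infinity, their description gives an interval whose length is twice the sum of the reciprocal exponents. This suggests our constant, through $K_u(x)\approx e^{dux}$. However, that approximation fails for $u\gg d^{-1/2}$, and such centers carry half of the sum. We also need a bound in measure on a finite interval, with no control on the size of $f$. Theorem 3.1 provides it.

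Inconsistency caused by overfitting is known for kernel regression with Laplace and Sobolev kernels [4, 7]. Those arguments use Sobolev norms. Ours counts sign changes, and covers every classifying loss and both regularizers.

## 2. Sign Changes and Generalization Error

Throughout, $d=d(m)$ and $\lambda=\lambda(m)$ are deterministic sequences. "With high probability" means with probability tending to $1$ as $m\to\infty$. Lebesgue measure is written $|\cdot|$. For a finite set $U\subset X$, let $\mathcal H_U=span\{K_u:u\in U\}$.

**Definition 2.1.** The number of sign changes $S(f)$ is the supremum of the $l$ for which there are $s_0<\dots<s_l$ with $f(s_{j-1})f(s_j)<0$ for all $j$. The points lie in $X$ unless another interval is named. The same definition applies to finite sequences.

The following forms of Descartes' rule are classical.

**Lemma 2.1.** *Let $0\le u_1<\dots<u_n\le1$, $0\ne a\in\mathbb R^n$ and $f=\sum a_iK_{u_i}$.*

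(i) *If $n\le d+1$, then $f$ has at most $n-1$ zeros in $X$, counted with multiplicity.*

(ii) *If $v_1<\dots<v_n$ and $r\ge0$ is an integer, then $\sum a_i(x-v_i)_+^r$ has at most $S(a)$ sign changes on $\mathbb R$.*

(iii) *$S(f^{(r)})\le S(a)\le n-1$ for all $r\ge0$.*

*Proof.* (i) We have
$$(f/K_{u_1})'=d(1+u_1x)^{-d-1}\sum_{i\ge2}a_i(u_i-u_1)(1+u_ix)^{d-1}.$$
Now use Rolle's theorem and induction on $n$.

(ii) Suppose $F$ vanishes far to the left and alternates in sign at $s_0<\dots<s_l$. With $s_{-1}$ far to the left, the $l+1$ increments $F(s_j)-F(s_{j-1})$ alternate. So differentiation does not reduce the number of sign changes. Apply this $r+1$ times, the last time to the jumps of a step function.

(iii) For $u_1>0$ use (ii) with $v_i=-1/u_i$. The case $u_1=0$ follows because strict alternation persists under small perturbations. ∎

Divided differences of order $r$ are integrals of $f^{(r)}$ against B-splines. The total positivity of B-splines gives the following known fact [5, Chapters 5 and 10].

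**Lemma 2.2.** *If $t_1<\dots<t_N$ and $f\in C^r[t_1,t_N]$, the sequence of divided differences $([t_j,\dots,t_{j+r}]f)_{j=1}^{N-r}$ has no more sign changes than $f^{(r)}$ has on $[t_1,t_N]$.*

Let $\pi(f)=\max\{-1,\min\{1,f\}\}$. This projection preserves signs and does not increase $\mathcal E$ or $\mathcal E_{\mathbf z}$. Since $V$ is convex and $V'(0)<0$, the comparison theorem of [2, 13] gives
$$\mathcal E(\pi(f_m))\to\mathcal E(f_\rho^V)\quad\Longrightarrow\quad\mathcal R(sgn(f_m))\to\mathcal R(f_c).\tag{2.1}$$

**Lemma 2.3.** *If $\mathcal F\subset C(X)$ and $S(f-g)\le D$ for all $f,g\in\mathcal F$, then*
$$\mathrm E\sup_{f\in\mathcal F}|\mathcal E(\pi(f))-\mathcal E_{\mathbf z}(\pi(f))|\le C_V\sqrt{(D+1)/m}.$$

*Proof.* The subgraphs of $\mathcal F$ cannot shatter $D+2$ points, since the two alternating patterns would give $S(f-g)\ge D+1$. The same holds for $\pi(\mathcal F)$. By [10, Theorem 2.6.7], its $L^2$ covering numbers are at most $(C/\varepsilon)^{C(D+1)}$, uniformly over probability measures. As $V$ is Lipschitz on $[-1,1]$, the entropy integral bound [10, Theorem 2.14.1] gives the claim. ∎

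For $1/2<\eta<1$ let $\Phi_\eta(t)=\eta V(t)+(1-\eta)V(-t)$. This function is convex, and $\Phi_\eta'(0)<0$.

**Lemma 2.4.** *For some $\eta$, the function $\Phi_\eta$ has a unique minimizer $c$ on $\mathbb R$, and $0<c\le1$. If $V$ is not affine on $[-1,1]$, one can have $c<1$.*

*Proof.* The loss $V$ decreases strictly on $(-\infty,1]$, so the minimizers of $\Phi_\eta$ form a nonempty interval in $(0,1]$. If two of these intervals had overlapping interiors, $V(-t)$ would be constant on the overlap. Hence all but countably many are single points. If $V$ is not affine on $[-1,1]$, then $V'_+(-1)<V'_-(1)$. The left derivative of $\Phi_\eta$ at $1$ is then positive for $\eta$ near $1/2$. ∎

**Lemma 2.5.** *Suppose $\rho_X$ has a positive density. For each $D$ there is a $\rho$ with this marginal such that $\mathcal R(sgn(f))-\mathcal R(f_c)$ is bounded away from zero over all polynomials $f$ of degree at most $D$.*

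*Proof.* Label $D+2$ equal subintervals alternately, without noise. A polynomial whose error is less than the mass of each subinterval has at least $D+1$ sign changes. ∎

## 3. Error Analysis

The first two subsections concern the hypothesis space. The last two concern the schemes.

### 3.1. Estimating $\int(2f-f^2)_+$

Since $(2f-f^2)_+=1-\min\{1,(f-1)^2\}$, the next theorem limits the set on which $f$ can be near $1$, however large $f$ is elsewhere.

**Theorem 3.1.** *For every finite $U\subset(0,1]$ and every $f\in\mathcal H_U$,*
$$\int_0^1(2f-f^2)_+\,dx\le\frac2{d+1}\sum_{u\in U}\Big(1+\frac1u\Big).\tag{3.1}$$

*Proof.* Let $U=\{u_1<\dots<u_n\}$. We may assume $1\le n<d$, as the left side is at most $1$. We may also assume that $E=\{x\in X:0<f(x)<2\}$ has positive measure.

Put $v_i=-1/u_i$ and $\phi_i(x)=(x-v_i)_+^d$ for $x\in\mathbb R$, and let $H$ be the span of these functions. On $X$, $\phi_i$ is a positive multiple of $K_{u_i}$. By Lemma 2.1(i), the Gram matrix $G_{ij}=\int_E\phi_i\phi_j$ has an inverse $(G^{ij})$. The $L^2(E)$ projection $P$ onto $H$ has the symmetric kernel
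$$k(t,x)=\sum_{i,j}G^{ij}\phi_i(t)\phi_j(x).$$
Let $\chi_t$ be the indicator of $(t,\infty)$, and define
$$\Lambda(t)=(P\chi_t)(t)=\int_{E\cap(t,\infty)}k(t,x)\,dx,\qquad t\in\mathbb R.$$
By the symmetry of $k$,
$$2\int_E\Lambda=\int_E\int_Ek=\|P1\|^2_{L^2(E)}\ge\int_E(2f-f^2).\tag{3.2}$$
On the other hand, $\int_{-\infty}^x\phi_i=(x-v_i)\phi_i(x)/(d+1)$. Using $\sum_jG^{ij}G_{ji}=1$, $k(x,x)\ge0$ and $\int_Ek(x,x)dx=n$, we get the trace identity and bound
$$\int_{\mathbb R}\Lambda=\frac1{d+1}\Big(\int_Exk(x,x)\,dx-\sum_iv_i\Big)\le\frac1{d+1}\sum_i\Big(1+\frac1{u_i}\Big).\tag{3.3}$$
It therefore suffices to prove that $\Lambda\ge0$ on $\mathbb R$.

Fix $t$, put $h=P\chi_t$ and $r=h-\chi_t$, and suppose $h(t)<0$. Since $1=K_0$, Lemma 2.1(i) shows that $h$ and $h-1$ have finitely many zeros in $X$. Hence so does $r$.

We claim $S(r)\ge n$. Otherwise some $l\le n-1$ interior points divide $X$ into intervals on which $r$ is alternately positive and negative almost everywhere. A nonzero $g\in span\{\phi_1,\dots,\phi_{l+1}\}$ vanishes at these points. By Lemma 2.1(i), these zeros are simple and $g$ has no others in $X$. Then $\int_Erg\ne0$, contrary to the definition of $h$.

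So $r$ alternates in sign at points $s_0<\dots<s_l$ with $l\ge n$. As $r(t)<0$, we may assume that $t$ is among them: adjoin $t$, and keep one point from each run of equal signs. Take $s_{-1}<v_1$, so that $r(s_{-1})=0$.

For $0\le j\le l$, the increment $h(s_j)-h(s_{j-1})$ has the sign of $r(s_j)$. Indeed, if $s_{j-1}\ne t$, it equals $r(s_j)-r(s_{j-1})$. If $s_{j-1}=t$, then $r(s_j)>0$ and the increment is $r(s_j)+1-r(t)>0$. Thus $h'$ has at least $n$ sign changes on $\mathbb R$, contradicting Lemma 2.1(ii). ∎

### 3.2. Estimating $\inf_{f\in\mathcal H_U}\|f-g\|_\infty$

The converse estimate adapts the Blaschke product proof of Müntz's theorem (see [3]). It shows in particular that the factor $2$ in (3.1) is best possible.

**Proposition 3.1.** *Let $0<\kappa\le1$, and let the finite sets $U=U_m\subset(0,1]$ satisfy*
$$d\min U\to\infty,\qquad\liminf\frac1d\sum_{u\in U}\Big(1+\frac2u\Big)\ge\kappa.$$
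*Then $\inf_{f\in\mathcal H_U}\|f-g\|_\infty\to0$ for every $g\in C(X)$ vanishing on $[0,1-\kappa]$.*

*Proof.* Suppose not. By the Hahn–Banach theorem there are, along a subsequence, signed measures $\nu_m$ of total variation $1$ which annihilate $\mathcal H_U$ and satisfy $\int g\,d\nu_m\ge\varepsilon>0$. We may assume that they have a weak\* limit $\nu$.

The polynomial $\int(x+(1-x)w)^d\,d\nu_m(x)$ is bounded by $1$ for $|w|\le1$, and vanishes at $w=1/(1+u)$ for each $u\in U$. Its modulus is therefore at most that of the Blaschke product with these zeros. At $w=1/(1+s)$, $0<s<\min U$, this gives
$$\Big|\int K_s\,d\nu_m\Big|\le(1+s)^d\prod_{u\in U}\frac{u-s}{u+s+us}\le\exp\Big\{ds-s\sum_{u\in U}\frac{1+2/u}{1+s+s/u}\Big\}.$$
Taking $s=t/d$ and passing to the limit, we obtain $|\int e^{tx}d\nu|\le e^{(1-\kappa)t}$ for all $t>0$. Hence
$$F(t)=\int_{(1-\kappa,1]}e^{t(x-1+\kappa)}\,d\nu(x)$$
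is bounded by $2$ on the positive axis. It is entire of exponential type, and bounded by $1$ on the closed left half-plane. The Phragmén–Lindelöf theorem in the two remaining quadrants shows that $F$ is bounded, hence constant. Letting $t\to-\infty$ gives $F=0$. So $\nu$ vanishes on $(1-\kappa,1]$ and $\int g\,d\nu=0$, a contradiction. ∎

**Definition 3.1.** We call $\rho_X$ regular if it has a density $p$ that is bounded, bounded away from zero, and continuous at $0$. In this case we set
$$\kappa_m=\frac{2p(0)m\log m}{d},\qquad U_{\mathbf z}=\{x_i:x_i\le1/\log m\}.$$

**Proposition 3.2.** *Let $\rho_X$ be regular, $d\to\infty$ and $\kappa_m\to\kappa\in[0,\infty]$. The following hold in probability.*

(i) *If $\kappa<\infty$, then $\sup_{f\in\mathcal H_{K,\mathbf z}}\int_0^1(2f-f^2)_+\le\kappa+o(1)$.*

(ii) *If $\kappa>0$ and $g\in C(X)$ vanishes on $[0,(1-\kappa)_+]$, then $\inf_{f\in\mathcal H_{U_{\mathbf z}}}\|f-g\|_\infty\to0$.*

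*Proof.* Let $I_1=[1/(m\log m),1]$ and $I_2=[\log^3m/m,1/\log m]$. For $j=1,2$, the sum $\sum_{x_i\in I_j}1/x_i$ has mean $(1+o(1))p(0)m\log m$ and variance $O(m^2\log m)$. Its ratio to $p(0)m\log m$ therefore tends to $1$ in probability. With high probability all $x_i$ lie in $I_1$, so Theorem 3.1 gives (i).

For (ii) we may argue along subsequences. The set $U_{\mathbf z}$ has $(p(0)+o(1))m/\log m$ distinct points. If $d\le m/\log^2m$, then $\mathcal H_{U_{\mathbf z}}=\mathcal H_K$ with high probability by Lemma 2.1(i), and Weierstrass' theorem applies. Otherwise $U=U_{\mathbf z}\cap I_2$ satisfies $d\min U\ge\log m$. Pass to a subsequence along which the above ratio converges almost surely, and apply Proposition 3.1 with $\min\{\kappa,1\}$. ∎

### 3.3. Estimating $\mathcal E_{\mathbf z}(f_{\mathbf z,\lambda})$

Away from $0$, both regularizers are exponentially weak.

**Lemma 3.1.** *For $0<\gamma<1/2$ there are $\beta\in(0,1/4)$ and polynomials $Q_d$ with the following properties: $0\le Q_d\le1$ on $X$, $Q_d(1)=1$, and $Q_d\to1$ uniformly on $[2\gamma,1]$. Moreover, if $d\ge1/\beta$ and $\deg P\le\beta d$, then*
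$$\|Q_dP\|_K\le e^{-\beta d}\|P\|_\infty.$$

*Proof.* Choose $\beta$ with $6^4(4\beta)^\gamma\le e^{-2}$. Put $N=\lceil\beta d\rceil$ and
$$Q_d(x)=\sum_{k\ge\gamma N}\binom Nkx^k(1-x)^{N-k}.$$
The convergence follows from Chebyshev's inequality.

The polynomial $h=Q_dP$ contains only powers $x^k$ with $\gamma N\le k\le2N\le4\beta d$. For these, $\binom dk\ge(d/k)^k\ge(4\beta)^{-\gamma N}$. The unit circle lies in the ellipse $|w|+|w-1|\le3$, where Bernstein's inequality gives $|h(w)|\le(3+2\sqrt2)^{2N}\|h\|_\infty$. By Parseval's identity,
$$\|h\|_K^2\le6^{4N}(4\beta)^{\gamma N}\|P\|_\infty^2\le e^{-2N}\|P\|_\infty^2.\qquad∎$$

The idea of bounding the $l^1$ scheme through a kernel norm is due to Wu and Zhou [11].

**Proposition 3.3.** *In the setting of Lemma 3.1, let $\|P\|_\infty\le2$ and $\lambda\le e^{\beta d/2}$. For both schemes and every sample,*
$$\mathcal E_{\mathbf z}(f_{\mathbf z,\lambda})\le\mathcal E_{\mathbf z}(Q_dP)+C_Ve^{-\beta d/2}.$$

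*Proof.* Let $h=Q_dP$ and $\varepsilon=2e^{-\beta d}$, so that $\|h\|_K\le\varepsilon<1$. For (1.1), compare with $h$.

For (1.2), let $f=\sum a_iK_{x_i}$ minimize $\frac12\|f-h\|_K^2+\varepsilon\sum|a_i|$. Optimality in $a_i$ gives $|f(x_i)-h(x_i)|\le\varepsilon$. Comparison with $a=0$ gives $\Omega_{\mathbf z}(f)\le\varepsilon/2$. Now compare $f_{\mathbf z,\lambda}$ with $f$, using that $V$ is Lipschitz on $[-3,3]$. ∎

### 3.4. Estimating $|\{f_{\mathbf z,\lambda}<0\}|$

We first record the optimality conditions for $f=f_{\mathbf z,\lambda}$. There are subgradients $\xi_j\in\partial V(y_jf(x_j))$ such that
$$q=-\frac1m\sum_{j=1}^m\xi_jy_jK_{x_j}\tag{3.4}$$
has the following property. In (1.1), $q=2\lambda f$. In (1.2), $q(x_i)=\lambda\,sgn(a_i)$ whenever $a_i\ne0$, where $a$ is a coefficient vector attaining $\Omega_{\mathbf z}(f)$.

For $0<\alpha\le1$ define a distribution $\rho^\alpha$ as follows. With probability $1-\alpha$, $(x,y)=(1,1)$. With probability $\alpha$, $x$ is uniform on $X$ and, independently, $y=1$ with probability $2/3$.

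**Proposition 3.4.** *There are $C_0>0$ and $\beta_0,\delta_0\in(0,1)$, depending only on $V$, with the following property. If $\rho=\rho^\alpha$ and $d\ge C_0\alpha m$, then with high probability, for both schemes and all $\lambda\le e^{\beta_0d}$,*
$$|\{x\in X:f_{\mathbf z,\lambda}(x)<0\}|\ge\delta_0.$$

*Proof.* Write $f=f_{\mathbf z,\lambda}$ and $\theta=10^{-4}$. Let $x_1<\dots<x_n$ be the sample points in $(0,1)$, so that $n/m\to\alpha$. Call the intervals $[x_i,x_{i+1}]$ *gaps*. Their lengths are distributed as independent exponential variables divided by a common sum, and the labels are independent of them. The counts of gaps and labels below thus hold with high probability, by the law of large numbers. They do not involve $\lambda$.

If $V$ is nonincreasing, put $M=\infty$. Otherwise fix $M>1$ with $V(M)>0$. Call $x_i$ *fitted* if $1/2\le y_if(x_i)\le M$.

*Step 1. At most $\theta n$ points are not fitted.* Fix a small $\gamma$, take $\beta$ from Lemma 3.1, and put $\beta_0=\beta/2$. All but $5\gamma n$ of the $x_i$ exceed $2\gamma$ and are at distance at least $\gamma/n$ from the other points and from $1$. There is a function $g$ with $|g|\le1$, $g(1)=1$ and Lipschitz constant $2n/\gamma$ that equals $y_i$ at these points.

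By Jackson's theorem, $g$ is within $Cn/(\gamma\beta d)$ of a polynomial $P$ of degree at most $\beta d$. Taking $C_0$ large and adding a constant to $P$, we get $P(1)=1$ and $\|P-g\|_\infty\le\gamma$. The samples at $1$ contribute nothing to $\mathcal E_{\mathbf z}(Q_dP)$. So Proposition 3.3 gives, for large $m$,
$$\sum_{i\le n}V(y_if(x_i))\le C_V'\gamma n.$$
A point that is not fitted has loss at least a positive constant depending only on $V$. A small enough $\gamma$ proves the claim.

*Step 2. The case $M=\infty$.* Let $T$ be the number of gaps whose endpoints have opposite labels. All $\xi_j$ in (3.4) are nonpositive, so Lemma 2.1(iii) gives $S(q)\le T+1$. In (1.1), $S(f)=S(q)$. In (1.2), $S(f)\le S(a)\le S(q)$. Thus $S(f)\le T+1$ in both cases.

By Step 1, $f$ changes sign in at least $T-2\theta n$ of these $T$ gaps. It therefore changes sign in at most $2\theta n+1$ other gaps. There are $(1/(9e)+o(1))n>n/25$ gaps of length at least $1/n$ with both labels $-1$. On all but $4\theta n+1$ of them, $f<0$ almost everywhere. Hence $|\{f<0\}|\ge1/30$.

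*Step 3. The case $M<\infty$.* Put $k=1000$. Let $0<\sigma<\theta/(6k)$ be a constant to be fixed, and suppose $|\{f<0\}|<\theta\sigma$.

Call a gap *low* if $f\le M+1$ on it. If a gap has fitted endpoints and is not low, then $f-M-1$ changes sign twice in it. By Lemma 2.1(iii), $S(f-M-1)\le n+1$, so there are at most $(n+1)/2$ such gaps.

Group the gaps into $J=\lfloor(n-1)/100\rfloor$ blocks of $100$ consecutive gaps. Consider the following properties of a block.

1. All its sample points are fitted.
2. At least $25$ of its gaps are low.
3. Each of its gaps has length between $\theta/n$ and $1/(\theta n)$.
4. Among any $24$ consecutive sample points in it, one has label $-1$.
5. It meets $\{f<0\}$ in measure less than $\sigma/n$.

For large $m$, property 1 fails for at most $0.021J$ blocks, and property 2 for at most $(n+1)/152\le0.66J$ further blocks. Each of properties 3, 4 and 5 fails for at most $0.011J$ blocks. So at least $n/500$ blocks have all five properties. Fix one of them.

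Between its first and last low gaps there is a sample point $s$ with $f(s)\le-1/2$. By property 5, $f$ has a zero $s'\in(s,s+\sigma/n)$. Divide the middle third of each of these two gaps into $2k$ equal pieces. In every second piece choose a point with $0\le f\le M+1$, which is possible by property 5. This gives $k$ nodes to the left of $s$ and $k$ nodes to the right of $s'$. Each is at distance at least $\theta/(6kn)$ from the others and from $s,s'$.

Among the $2k+2$ nodes there are $k+1$ windows of $k+2$ consecutive nodes, and each window contains $s$ and $s'$. The divided difference over a window is
$$\sum_t\frac{f(t)}{\prod_{t'\ne t}(t-t')}.$$
The term of $s'$ is zero. The term of $s$ has modulus at least $\frac n{2\sigma}(\theta n/100)^k$. The other terms have total modulus at most $k(M+1)(6kn/\theta)^{k+1}$.

Fix $\sigma$, depending only on $M$, so small that the term of $s$ dominates. The $k+1$ divided differences then alternate in sign. By Lemma 2.2, $f^{(k+1)}$ changes sign at least $k$ times in the block. Summing over blocks gives $S(f^{(k+1)})\ge2n$, whereas Lemma 2.1(iii) gives $S(f^{(k+1)})\le n$. This contradiction proves the result with $\delta_0=\theta\sigma$. ∎

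## 4. Critical Degrees

We begin with the limit of the hypothesis space.

**Theorem 4.1.** *Let $\rho_X$ be regular, $d\to\infty$ and $2p(0)m\log m/d\to\kappa\in[0,\infty]$. For every $g\in L^2_{\rho_X}$,*
$$\inf_{f\in\mathcal H_{K,\mathbf z}}\|f-g\|^2_{L^2_{\rho_X}}\longrightarrow\int_0^{(1-\kappa)_+}g^2\,d\rho_X\qquad\text{in probability.}$$

*Proof.* Let $W=[(1-\kappa)_+,1]$. By Proposition 3.2(ii) and density, the distance from $\mathcal H_{K,\mathbf z}$ to any fixed $L^2$ function supported in $W$ tends to zero in probability. This gives the upper bound.

For the lower bound let $\kappa<1$. From any subsequence, extract one along which almost surely Proposition 3.2(i) holds and some $w_m\in\mathcal H_{K,\mathbf z}$ converge in $L^2$ to the indicator of $W$. The best approximants $f_m$ of $g$ are bounded in $L^2$. Let $f$ be any weak limit point of them. For measurable $A\subset X\setminus W$ and $t\in\mathbb R$,
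$$\int_{A\cup W}\big[2(w_m+tf_m)-(w_m+tf_m)^2\big]dx\le\kappa+o(1).$$
In the limit, $|W|+2t\int_Af-Ct^2\le\kappa=|W|$ for all $t$. Hence $\int_Af=0$, so $f$ vanishes outside $W$. Weak lower semicontinuity of the norm gives the lower bound. ∎

**Theorem 4.2.** *Let $\rho_X$ be regular and let $V$ be a classifying loss. There is a rule $\mathbf z\mapsto f_{\mathbf z}\in\mathcal H_{K,\mathbf z}$ with $\mathcal E(f_{\mathbf z})\to\mathcal E(f_\rho^V)$ in probability for every $\rho$ with marginal $\rho_X$ if and only if*
$$d\to\infty\qquad\text{and}\qquad\limsup_{m\to\infty}\frac d{m\log m}\le2p(0).\tag{4.1}$$
*If $V$ is not affine on $[-1,1]$, the same equivalence holds with $\mathcal E(\pi(f_{\mathbf z}))$ in place of $\mathcal E(f_{\mathbf z})$.*

*Proof.* Assume (4.1), and take
$$f_{\mathbf z}\in\arg\min\{\mathcal E_{\mathbf z}(f):f\in\mathcal H_{U_{\mathbf z}},\ \|f\|_\infty\le1\}.\tag{4.2}$$
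With high probability $U_{\mathbf z}$ has at most $n=\lceil2p(0)m/\log m\rceil$ points. By Lemma 2.1(iii), Lemma 2.3 applies with $D=2n$ to the class of all combinations of at most $n$ kernel sections. So $\mathcal E_{\mathbf z}-\mathcal E\to0$ in probability, uniformly over the feasible set in (4.2).

Given $\varepsilon>0$, choose $g\in C(X)$ with $g(0)=0$, $\|g\|_\infty<1$ and $\mathcal E(g)\le\mathcal E(f_\rho^V)+\varepsilon$. Every limit point of $\kappa_m$ is at least $1$. By Proposition 3.2(ii), feasible functions approach $g$ uniformly, in probability. Hence $\mathcal E(f_{\mathbf z})\le\mathcal E(f_\rho^V)+2\varepsilon$ with high probability.

Conversely, suppose such a rule exists. Then $d\to\infty$ by (2.1) and Lemma 2.5. Suppose $\kappa_m\to\kappa<1$ along a subsequence. Take $\eta$ and $c$ from Lemma 2.4, and let $\rho(y=1|x)=\eta$ for all $x$. Then
$$\mathcal E(f)-\mathcal E(f_\rho^V)=\int_X\big(\Phi_\eta(f)-\Phi_\eta(c)\big)\,d\rho_X.$$
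Since $\Phi_\eta$ is convex with unique minimizer $c$, it follows that $f_{\mathbf z}\to c$ in measure, in probability. When $c<1$, the same conclusion follows from the convergence of $\mathcal E(\pi(f_{\mathbf z}))$. For $f=f_{\mathbf z}/c$ we obtain $\int(2f-f^2)_+\to1$, contradicting Proposition 3.2(i). ∎

**Remark 4.1.** Theorem 4.2 concerns the generalization error. The hypothesis space imposes no such upper limit on $d$ for the sign alone: by Lemma 2.1(i), it realizes every sign pattern with fewer than $\min\{m,d+1\}$ changes.

**Remark 4.2.** The logarithm comes from the samples near $0$. Suppose instead that $\rho_X$ has no atoms, $\mu=\int x^{-1}d\rho_X<\infty$ and $d\to\infty$. If $\limsup d/m<1+2\mu$, apply Proposition 3.1 to the samples exceeding a small constant. Every continuous $g$ with $g(0)=0$ is then uniformly approximable. If $\liminf d/m>2+2\mu$, Theorem 3.1 shows that $1$ is not approximable in Lebesgue measure. We have not determined the exact constant in this case.

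We turn to the schemes. For $d=o(m)$ and very small $\lambda$, sufficiency in the next theorem is a standard capacity argument. The new points are the range of $\lambda$ and the necessity.

**Theorem 4.3.** *Let $V$ be a classifying loss, and consider either (1.1) or (1.2). Then $\mathcal R(sgn(f_{\mathbf z,\lambda}))\to\mathcal R(f_c)$ in probability for every $\rho$ with $\rho_X(\{0\})=0$ if and only if*
$$d\to\infty,\qquad\frac dm\to0,\qquad\limsup_{m\to\infty}\frac{\log\lambda}d\le0.\tag{4.3}$$
*Under (4.3), also $\mathcal E(\pi(f_{\mathbf z,\lambda}))\to\mathcal E(f_\rho^V)$ in probability for these $\rho$.*

*Proof.* Assume (4.3) and let $\varepsilon>0$. Choose a polynomial $P$ with $\|P\|_\infty\le1$ and $\mathcal E(P)\le\mathcal E(f_\rho^V)+\varepsilon$. Choose $\gamma$ with $V(-1)\rho_X([0,2\gamma])\le\varepsilon$. Proposition 3.3 and Lemma 2.3 with $D=d$ give, in probability,
$$\mathcal E(\pi(f_{\mathbf z,\lambda}))\le\mathcal E_{\mathbf z}(f_{\mathbf z,\lambda})+o(1)\le\mathcal E(Q_dP)+o(1)\le\mathcal E(f_\rho^V)+2\varepsilon+o(1).$$
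Now apply (2.1).

Conversely, assume consistency. Lemma 2.5 gives $d\to\infty$.

Suppose $\lambda\ge e^{\varepsilon d}$ along a subsequence. Choose $0<a<b\le1$ with $1+b^2<e^\varepsilon$, and let $\rho$ give mass $1/2$ to each of $(a,-1)$ and $(b,1)$. For (1.2), convexity gives
$$\mathcal E_{\mathbf z}(f)\ge V(0)-|V'(0)|(1+b^2)^d\,\Omega_{\mathbf z}(f),$$
so eventually $f_{\mathbf z,\lambda}=0$. For (1.1), the bound $\lambda\|f_{\mathbf z,\lambda}\|_K^2\le V(0)$ shows that $f_{\mathbf z,\lambda}\to0$ at $a$ and $b$. By (3.4),
$$2\lambda f_{\mathbf z,\lambda}=w_bK_b-w_aK_a,$$
where $w_a,w_b\to|V'(0)|/2$ in probability. As $K_b(a)/K_a(a)\to\infty$, we have $f_{\mathbf z,\lambda}(a)>0$ with high probability. Both schemes thus misclassify $a$, which proves the condition on $\lambda$.

Finally, suppose $d\ge cm$ along a subsequence, with $c>0$. Take $\rho=\rho^\alpha$ with $\alpha=\min\{1,c/C_0\}$. By Proposition 3.4, the excess misclassification error is at least $\alpha\delta_0/3$ with high probability. Hence $d/m\to0$. ∎

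The last result separates the two thresholds on a single distribution. It applies to any data dependent choice of $\lambda$.

**Corollary 4.1.** *Let $\rho_X$ be uniform, $\rho(y=1|x)=2/3$, and $C_0m\le d\le2m\log m$. Then the rule (4.2) satisfies $\mathcal E(f_{\mathbf z})\to\mathcal E(f_\rho^V)$ in probability. However, there is $c_0>0$, depending only on $V$, such that for both schemes, with high probability,*
$$\inf_{\lambda>0}\mathcal E(\pi(f_{\mathbf z,\lambda}))\ge\mathcal E(f_\rho^V)+c_0.$$

*Proof.* The first claim was shown in the proof of Theorem 4.2. For the second, choose $t_0\in(0,1)$ smaller than every minimizer of $\Phi_{2/3}$. If $\lambda\le e^{\beta_0d}$, Proposition 3.4 gives $|\{f_{\mathbf z,\lambda}\le t_0\}|\ge\delta_0$.

If $\lambda>e^{\beta_0d}$, compare with $f=0$. The quantity $V(0)e^{dx}/\lambda$ then bounds $f_{\mathbf z,\lambda}(x)^2$ in (1.1) and $|f_{\mathbf z,\lambda}(x)|$ in (1.2). So $f_{\mathbf z,\lambda}\le t_0$ on $[0,\beta_0/2]$ for large $m$. We may take
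$$c_0=\min\{\delta_0,\beta_0/2\}\big(\Phi_{2/3}(t_0)-\min\Phi_{2/3}\big).\qquad∎$$
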